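# The Exact Sampling Rate of Dynamic Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a low-rank matrix whose column and row spaces move over time, as in a mobile wireless channel. The subspaces of one time slot are a natural prior for the next. Yet the known guarantees for exact completion with such priors require at least as many observations per slot as the matrix has degrees of freedom. We determine the true requirement when the entries of the matrix factors are independent band-limited complex Gaussian processes: it is the sum of their Nyquist rates. Above this rate, random entries read at slightly jittered times in past slots determine the matrix exactly. The error decays exponentially in the number of slots used and polynomially in the noise level. Below this rate, no non-adaptive linear measurements suffice, even with access to the future and to an arbitrarily accurate inexact prior. The threshold is exact for every matrix size and rank. Under Clarke's Doppler model, for an $n\times n$ matrix of rank $r$ whose subspaces turn through small principal angles in each slot, it is approximately $r^2+\frac{\sqrt2}{\pi}n\sum_k(\theta_u(k)+\theta_v(k))$ entries per slot. The result is information-theoretic, and we do not give an efficient decoder.

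## I. Introduction

Matrix completion asks for a rank-$r$ matrix $X\in\mathbb C^{n_1\times n_2}$ given a random subset of its entries [2]. In many applications the matrix changes from one time slot to the next, and its earlier column and row spaces form small principal angles with the current ones. Fazael Ardakani *et al.* [1] use such a prior through the program

$$\min_Z\ \|Q_{\widetilde{\mathcal U}}ZQ_{\widetilde{\mathcal V}}\|_*\quad\text{s.t. } Z \text{ fits the observed entries},\tag{1}$$

with one weight for each principal angle. For wireless channels, they relate the angles to the velocities of the users, with the aim of reducing the training overhead. This raises a basic question: *how many entries per slot are needed to follow a low-rank matrix whose subspaces move at a given speed?*

For a single slot, there is an obstruction, noted by Eftekhari, Yang and Wakin [5, Remark 4]. Exactly known subspaces leave $r^2$ unknowns, whereas any nonzero angles leave all $r(n_1+n_2-r)$. The cost of exact recovery therefore jumps at angle zero, and no choice of weights in (1) can interpolate between the two values.

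We show that the jump disappears once the motion is taken into account. The Bessel correlation used in [1] comes from a bounded Doppler shift, so the motion is band-limited. Accordingly, we consider

$$X(t)=U(t)\,C(t)\,V(t)^T,\tag{2}$$

with time measured in slots. The $k$-th columns of $U$ and $V$ have Doppler limits $f_u(k)$ and $f_v(k)$, and the $r\times r$ core $C$ has Doppler limit $f_c$. We prove that the critical number of observations per slot is

$$m^\star\triangleq 2r^2f_c+2n_1\sum_{k=1}^r f_u(k)+2n_2\sum_{k=1}^r f_v(k).\tag{3}$$

For slow motion, this can be far less than one observation per row.

### A. Prior Arts

For a static $\mu$-incoherent matrix, nuclear norm minimization is now known to succeed with the optimal order $\mu rn\log n$ of entries [3], [4]. Weighted programs with subspace priors are analyzed in [1], [5] for completion and in [6] for Gaussian measurements. Yang and Ma [7] study approximate recovery with inexact side information. Each of these works treats one matrix, so the obstruction above applies.

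For moving matrices, Xu and Davenport [8] let one factor perform a random walk and bound the error of a locally weighted estimator. Chen, Yang and Yao [9] obtain nonparametric rates for twice differentiable paths. Both bounds contain a bias caused by the motion. The tracking guarantees of [10] concern piecewise constant subspaces. The closest sampling theorem is due to Ahmed and Romberg [11]. They recover band-limited signals that lie in an unknown but *fixed* subspace, within logarithmic factors of the optimal rate.

For linear spaces of band-limited functions, the critical density is classical [12], [13]. The matrices (2) do not form a linear space. Dimension-based thresholds for nonlinear models appear in [14], [15], for generic measurements of finite-dimensional signals. We are not aware of an earlier sharp threshold for a low-rank matrix with continuously moving subspaces.

Several ideas in our proofs are borrowed. Lemma 3 combines Landau's trace bound [12] with mass transport, in the spirit of [16]. Its use of symmetry was suggested by the analysis of codes on erasure channels [17]. Lemma 5 builds an auxiliary function by counting dimensions, as in Diophantine approximation. Lemma 6 uses the sprinkling device of percolation theory. Lemma 4 follows the pattern of the van Trees inequality [18].

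### B. Contributions and key differences with prior works

1. **Exact recovery above $m^\star$.** Random entries from past slots determine $X$. No initial prior is needed, and the rate involves no logarithm, unspecified constant or large-matrix limit.
2. **A matching converse.** Below $m^\star$, every non-adaptive linear scheme has an error floor. The main tool is a lower bound for estimating a complex Gaussian vector from *noiseless* polynomial measurements.
3. **The cost of each principal angle.** Under Clarke's model, $m^\star$ is an explicit additive function of the principal angles. It interpolates continuously between $r^2$ and the order $(n_1+n_2)r$.

### C. Outline

Section II defines the model, and Section III states the main results. Section IV applies them to wireless channels, Section V evaluates the threshold on examples, and Section VI concludes. The proofs are in the appendices.

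### D. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm of an array and the operator norm of a linear map. We write $\|F\|_\infty=\sup_{t\in\mathbb R}\|F(t)\|$. The adjoint of $A$ is $A^*$, and its smallest singular value is $s_{\min}(A)$. The Lebesgue measure of $E$ is $|E|$, the imaginary unit is $\mathrm j$, and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. A function has *bandwidth* $f$ if it is entire of exponential type at most $2\pi f$.

## II. Background

**Definition 1** (Doppler-limited matrix). Let $n_1,n_2>r\ge1$. In (2), the entries of $U(t)\in\mathbb C^{n_1\times r}$, $C(t)\in\mathbb C^{r\times r}$ and $V(t)\in\mathbb C^{n_2\times r}$ are independent, stationary, circularly symmetric complex Gaussian processes. The entries in one column of $U$ share a spectral density, as do those in one column of $V$ and those of $C$. Each density vanishes outside $[-f,f]$ and is bounded below by a positive constant inside, where $f>0$ is the corresponding Doppler limit.

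We collect the factors in a vector $w^\star(t)\in\mathbb C^d$, where $d=(n_1+n_2)r+r^2$. Thus $X=\Phi(w^\star)$ with $\Phi(U,C,V)=UCV^T$. Let $f_\alpha$ be the Doppler limit of coordinate $\alpha$, and let $f_{\max}=\max_\alpha f_\alpha$. Then $m^\star=2\sum_\alpha f_\alpha$.

**Definition 2** (Sampling). Fix a pilot duration $\tau_0\in(0,1]$, which may be arbitrarily small. In each slot $s\in\mathbb Z$, each entry $(i,j)$ is selected with probability $p$. A selected entry is read at a time $t$ uniform on $[s,s+\tau_0]$. All these choices are independent of each other and of $X$.

Let $\Omega$ be the set of resulting triples $x=(t,i,j)$. For a matrix function $Z$, write $Z[x]=Z_{ij}(t)$. We observe

$$y_x=X[x]+e_x,\qquad |e_x|\le\sigma,\qquad x\in\Omega .$$

The mean number of observations per slot is $m=pn_1n_2$.

**Definition 3** (Inexact prior). A prior of quality $\varrho\in[0,1)$ is the entire path $\varrho w^\star+\sqrt{1-\varrho^2}\,w''$, where $w''$ is an independent copy of $w^\star$.

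Such a prior supplies subspace estimates at all times, with angles that tend to zero as $\varrho\to1$.

## III. Main Results

Constants below may depend on all parameters of the model, but not on $T$ or $\sigma$.

**Theorem 1.** *Let $m>m^\star$. There exist $b>0$ and estimators $\widehat X$, using only the observations in $[-T,0]$, with the following property. Put $T'=\min\{T,\log(1/\sigma)\}$. With probability tending to one as $T'\to\infty$,*

$$\sup_{|t|\le bT'}\|\widehat X(t)-X(t)\|\le\max\{e^{-bT},\sigma^b\}\tag{4}$$

*holds simultaneously for all noise sequences bounded by $\sigma$. In particular, the noiseless observations before time $0$ almost surely determine the whole path $X$.*

*Proof.* See Appendix B.

**Theorem 2.** *Let $m<m^\star$ and $\varrho<1$. There exists $c>0$ such that the following holds for all large $T$. Fix at most $mT$ noiseless linear measurements $\langle X(t_k),A_k\rangle$, with arbitrary times $t_k\in\mathbb R$ and matrices $A_k$. Every estimator based on these measurements and on a prior of quality $\varrho$ satisfies*

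$$\frac1T\int_0^T\mathbb E\|\widehat X(t)-X(t)\|^2dt\ge c.\tag{5}$$

*In particular, under Definition 2 with $m<m^\star$, the noiseless observations from all past and future slots do not determine $X$.*

*Proof.* See Appendix C.

**Remark 1** (Comparison with direct methods). Completing each slot separately needs at least $r(n_1+n_2-r)$ observations per slot. Interpolating each entry separately needs $2n_1n_2(f_c+\max f_u+\max f_v)$. The rate (3) obtains the savings from low rank and from slow motion together.

**Remark 2** (The decoder). Our estimator searches for a sufficiently regular band-limited factorization that fits the data. If the noise has a known law, a draw from the posterior also satisfies (4) up to a factor of two. This is because the draw and the truth have the same joint law with the data. We do not bound the running time of either method, and the exponent $b$ is not explicit.

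**Remark 3** (Role of the assumptions). The jitter cannot simply be dropped. If $\tau_0=0$ and the core has a flat spectrum with $f_c=1/2$, the cores of different slots are independent. A slot without observations then cannot be recovered. The Doppler limit matters too. With Gauss–Markov factors, $X(t)$ remains random even given all factors at all sampling times, however small the angles are.

## IV. Application in FDD Massive MIMO Communications

In the feedback scheme of [1], binary pilots reveal entries of a channel matrix, and the temporal correlation is described by the Bessel function $J_0$. We model the channel by (2) and give the entries of $U$ and $V$ Clarke's spectrum [19],

$$S(\nu)=\frac{1}{\pi\sqrt{f^2-\nu^2}},\qquad |\nu|<f.$$

Here $f$ is the distance travelled in one slot, measured in wavelengths. This spectrum satisfies Definition 1, and

$$\tfrac1{n_1}\mathbb E[U(t)^*U(t+1)]=\operatorname{diag}\big(J_0(2\pi f_u(k))\big).$$

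As in [1], we read the angles between consecutive slots from this expected cross-Gram matrix, so that $\cos\theta_u(k)=J_0(2\pi f_u(k))$. By the law of large numbers, these are the limits of the actual principal angles as $n_1\to\infty$. The angles $\theta_v(k)$ are defined in the same way. We assume that each $2\pi f_u(k)$ and $2\pi f_v(k)$ is at most the first zero of $J_0$. We take $f_c=1/2$, so that the core contributes $r^2$ new unknowns in each slot.

**Corollary 1.** *Let $\omega(\theta)\triangleq J_0^{-1}(\cos\theta)/\pi$. The critical number of fed-back entries per slot is*

$$m^\star=r^2+n_1\sum_{k=1}^r\omega(\theta_u(k))+n_2\sum_{k=1}^r\omega(\theta_v(k)).\tag{6}$$

*Here $\omega(\theta)=\frac{\sqrt2}{\pi}\theta+O(\theta^3)$ and $\omega(\pi/2)\approx0.765$.*

*Proof.* Substitute $2f_u(k)=\omega(\theta_u(k))$ and $2f_v(k)=\omega(\theta_v(k))$ in (3). The expansion follows from $J_0(x)=1-x^2/4+O(x^4)$. ∎

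Each direction is charged according to its own angle. This supports the view in [1] that the largest angle alone is an inadequate summary. Theorem 2 also shows that general linear pilots cannot improve on the rate of binary ones.

## V. Numerical Examples

The table evaluates (6) for $n_1=n_2=20$ and $r=4$. It uses the three sets of angles from [1], read as angles between consecutive slots. These are values of the formula, not simulations. A single slot has $144$ degrees of freedom.

| $\theta_u$ (degrees) | $\theta_v$ (degrees) | $m^\star$ (approx.) |
|---|---|---|
| 1.32, 1.72, 2.11, 3.07 | 1.08, 1.70, 2.37, 2.73 | 18.5 |
| 2.01, 8.28, 15.55, 20.26 | 2.09, 10.5, 19.45, 22.00 | 31.8 |
| 40.87, 49.63, 50.55, 69.39 | 28.76, 37.83, 40.52, 63.65 | 77 |

## VI. Conclusion

A Doppler-limited low-rank matrix can be completed at any rate above the total Nyquist rate of its factors, and at no rate below it. Three questions remain open: the boundary case $m=m^\star$, the best noise exponent in (4), and whether an efficient algorithm can operate near $m^\star$.

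## Appendix A: Required Lemmas and Backgrounds

### A. Entire Functions

We use three classical facts [20], [21].

**(F1)** If $F$ has bandwidth $f$ and is bounded on $\mathbb R$, then $\|\dot F\|_\infty\le2\pi f\|F\|_\infty$ and $|F(z)|\le\|F\|_\infty e^{2\pi f|\operatorname{Im}z|}$. The same holds for vector-valued $F$.

**(F2)** If $F$ has bandwidth $f$ and polynomial growth on $\mathbb R$, then for $y\ne0$,

$$\log|F(x+\mathrm jy)|\le2\pi f|y|+\frac{|y|}\pi\int_{\mathbb R}\frac{\log|F(t)|}{(t-x)^2+y^2}\,dt .$$

In particular, the bound $|F(t)|\le2(R+|t|)^3$ on $\mathbb R$ implies $|F(z)|\le6(R+|z|)^3e^{2\pi f|\operatorname{Im}z|}$.

**(F3)** (Two constants theorem.) For each $\Theta\ge1$ there is $\vartheta>0$ with the following property. Let $I$ be a segment with midpoint $z_0$ and length $\rho$. Suppose that $F$ is entire, $|F|\le a\le1$ on $I$, and $|F|\le A$ for $|z-z_0|\le2\Theta\rho$, where $A\ge1$. Then $|F|\le Aa^\vartheta$ for $|z-z_0|\le\Theta\rho$.

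Let $\epsilon_0$ be the minimum of the Doppler limits and of their nonzero absolute differences. For $\epsilon>-\epsilon_0$, let $\mathcal B_\epsilon$ consist of the functions $\eta:\mathbb C\to\mathbb C^d$ that are bounded on $\mathbb R$ and whose coordinates $\eta_\alpha$ have bandwidth $f_\alpha+\epsilon$. Let $\mathcal H_\epsilon=\mathcal B_\epsilon\cap L^2(\mathbb R)$. This is a direct sum of Paley–Wiener spaces. On it, the functional $\eta\mapsto\eta_\alpha(t)$ has squared norm $2(f_\alpha+\epsilon)$ for real $t$.

### B. Secants and Ambiguities

Order the columns so that $f_u$ and $f_v$ are nondecreasing. For $w=(U,C,V)$ and $w'=(U',C',V')$, define a linear map of $\eta=(\eta_U,\eta_C,\eta_V)$ by

$$L(w,w')\eta\triangleq\eta_UCV^T+U'\eta_CV^T+U'C'\eta_V^T .$$

Let $\mathfrak G$ be the space of pairs $(A,B)$ of $r\times r$ matrices such that $A_{kl}=0$ when $f_u(k)>f_u(l)$, and $B_{kl}=0$ when $f_v(k)>f_v(l)$. Put $q=\dim\mathfrak G$, identify $\mathfrak G$ with $\mathbb C^q$, and define

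$$K(w,w')(A,B)\triangleq(U'A,\ -AC-C'B^T,\ VB).$$

Direct expansion gives

$$L(w,w')(w'-w)=\Phi(w')-\Phi(w),\qquad L(w,w')K(w,w')=0.\tag{7}$$

For functions of time, these maps act pointwise. We abbreviate $L_\star=L(w^\star,w^\star)$ and $K_\star=K(w^\star,w^\star)$.

**Lemma 1.** *Almost surely, each $w^\star_\alpha$ has bandwidth $f_\alpha$, we have $\sup_{|t|\le R}(\|w^\star(t)\|+\|\dot w^\star(t)\|)=o(R)$ over real $t$, and $U(z)$ and $V(z)$ have rank $r$ for all $z\in\mathbb C$. Moreover, with probability tending to one as $R\to\infty$, both $s_{\min}(U(t))$ and $s_{\min}(V(t))$ are at least $1/R$ on $[0,R]$.*

**Lemma 2.** *Let $|\epsilon|<\epsilon_0$. Almost surely, every $\eta\in\mathcal B_\epsilon$ with $L_\star\eta\equiv0$ vanishes identically, provided that either*

*(a) $\epsilon<0$, or*

*(b) $K_\star^*\eta$ vanishes on a lattice $\Lambda\mathbb Z$ with $0<2\epsilon\Lambda<1$.*

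**Lemma 3.** *Let $\Omega_0$ follow Definition 2 with rate $m_0>m^\star+4d\epsilon$, where $\epsilon>0$. Almost surely, every $\eta\in\mathcal B_\epsilon$ with $(L_\star\eta)[x]=0$ for all $x\in\Omega_0$ satisfies $L_\star\eta\equiv0$.*

**Lemma 4.** *Let $\xi\sim\mathcal{CN}(0,I_N)$. Let $F:\mathbb C^N\to\mathbb C^M$ be a holomorphic polynomial map of degree at most three, with $M<N$. Every Borel map $g$ satisfies*

$$\mathbb E\|\xi-g(F(\xi))\|^2\ge\frac{(N-M)^2}{N+M}.$$

*Proof.* See Appendix D for Lemmas 1 and 2, and Appendices E and F for Lemmas 3 and 4.

Finally, a stationary Gaussian process with a spectral density is mixing. Hence the pair formed by $w^\star$ and the sampling pattern is ergodic under a shift by any positive integer number of slots.

## Appendix B: Proof of Theorem 1

We first compare nearby solutions on a window of length $R$. A reserved part of the samples then handles distant solutions. Finally, we combine several windows to reach time $0$.

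### A. Admissible Paths

Fix $m_0\in(m^\star,m)$. Independently label each sample $0$ with probability $m_0/m$, and $1$ otherwise. This splits $\Omega$ into $\Omega_0$ and $\Omega_1$. Choose a large integer $\Lambda$ and $\epsilon\in(0,\epsilon_0)$ such that

$$\frac q{q+1}<2\epsilon\Lambda<1,\qquad m^\star+4d\epsilon<m_0 .$$

From now on, take $\Lambda$ slots as the unit of time, and rescale all frequencies accordingly. Then $q/(q+1)<2\epsilon<1$. By Lemmas 2 and 3, almost surely,

$$\eta\in\mathcal B_\epsilon,\quad L_\star\eta=0\text{ on }\Omega_0,\quad K_\star^*\eta=0\text{ on }\mathbb Z\quad\Longrightarrow\quad\eta=0.\tag{8}$$

We call $[k,k+1]$ the *cell* $k$. Choose an integer $Q$ with $(2\pi(f_{\max}+\epsilon))^Q/Q!\le1/2$. Taylor's formula and (F1) give the following property.

**(Z)** A bounded vector function of bandwidth $f_{\max}+\epsilon$ that vanishes to order $Q$ at $k$ is at most half its supremum norm on cell $k$.

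Next choose $\lambda\in(0,2\epsilon)$, $\gamma\in(0,1/2)$ and $\beta>0$ such that

$$(q+1)\lambda(1-2\gamma)>q+2(q+1)Q\beta,\tag{9}$$

and put $c_0=\gamma(2\epsilon-\lambda)\in(0,1)$.

A *path* is a function $w$ whose coordinates have the bandwidths $f_\alpha$. Given an integer $H$, call cell $k$ *good* for $w$ if two conditions hold.

- **(G1)** $\|w(t)\|+\|\dot w(t)\|\le H$ for real $t$ with $|t-k|\le H$.
- **(G2)** Every $\eta\in\mathcal B_\epsilon$ for which $K(w,w)^*\eta$ vanishes on $\mathbb Z\cap[k-H,k+H]$ satisfies
$$\sup_{[k,k+1]}\|\eta\|\le\tfrac14\|\eta\|_\infty+H\max_x\big|(L(w,w)\eta)[x]\big| .$$
The maximum is over the samples of $\Omega_0$ in $[k-H,k+H]$, and is zero if there are none.

Almost surely, cell $0$ is good for $w^\star$ for all large $H$. Condition (G1) follows from Lemma 1. Suppose that (G2) fails for infinitely many $H$, and normalize the counterexamples so that $\|\eta_H\|_\infty=1$. Their maxima on $[0,1]$ exceed $1/4$, and their sample values in $[-H,H]$ are at most $1/H$. By (F1) and Montel's theorem, a subsequence converges locally uniformly to a nonzero $\eta$ that violates (8).

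We may therefore fix $H$ such that cell $0$ is good for $w^\star$ with probability greater than $1-\beta$. For an integer $R$, call a path $w=(U,C,V)$ *admissible for $[0,R]$* if

- **(A1)** $\|w(t)\|\le R+|t|$ for all real $t$;
- **(A2)** $s_{\min}(U(t))\ge1/R$ and $s_{\min}(V(t))\ge1/R$ on $[0,R]$;
- **(A3)** at most $\beta R$ cells in $[0,R]$ fail to be good for $w$.

Admissibility for other windows is defined by translation. By Lemma 1 and the ergodic theorem, $w^\star$ is admissible with probability tending to one.

Choose $\delta>0$ such that $\|L(w,w')-L(w,w)\|\le1/(4H)$ for all vectors with $\|w\|\le H$ and $\|w'-w\|\le\delta$. By the Arzelà–Ascoli theorem, the functions on $[-H,H]$ that satisfy (G1) can be divided into finitely many sets of uniform diameter at most $\delta$. Let $N_0$ be the number of these sets.

Two admissible paths are in the same *class* if they have the same good cells in $[0,R]$ and, around each good cell, their translated restrictions lie in the same set. There are at most $(1+N_0)^R$ classes.

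### B. Solutions in the Same Class

**Lemma 5.** *Let $R$ be large, and let $w,w'$ be admissible paths in the same class. Suppose that $h=\Phi(w')-\Phi(w)$ satisfies $|h[x]|\le4e^{-R}$ at every sample of $\Omega_0$ in $[0,R]$. Then at least $\beta R$ cells in $[0,R]$ contain an interval of length $1/8$ on which $\|h\|\le e^{-c_0R/2}$.*

*Proof.* Suppose that fewer cells do. Call a cell in $[0,R]$ *exceptional* if it contains such an interval, is not good for $w$, or has index $k<H$ or $k>R-H$. There are at most $2\beta R+2H$ exceptional cells.

*Step 1: localized multipliers.* For each node $u\in\lambda^{-1}\mathbb Z\cap[\gamma R,(1-\gamma)R]$, define

$$b_u(t)=\operatorname{sinc}(\lambda(t-u))\left[\operatorname{sinc}\frac{t-u}{\gamma R}\right]^{\lfloor c_0R\rfloor}.$$

This function has bandwidth $\epsilon$. It equals $1$ at $u$ and vanishes at the other nodes. The $\mathbb C^{q+1}$-valued combinations $g$ of the $b_u$ therefore form a space of dimension $(q+1)\lambda(1-2\gamma)R+O(1)$, and their coefficients are bounded by $\|g\|_\infty$.

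For $t\notin[0,R]$, we have $|t-u|\ge\gamma R$, so $(R+|t|)|b_u(t)|=O(R\pi^{-c_0R})$. Since $\pi>e$, for large $R$,

$$(R+|t|)\|g(t)\|\le e^{-c_0R}\|g\|_\infty,\qquad t\notin[0,R].\tag{10}$$

*Step 2: an auxiliary function.* Write $g=(g_0,g_1)$, with $g_0$ scalar, and set

$$\eta=g_0\,(w'-w)+K(w,w')g_1 .$$

The zero pattern defining $\mathfrak G$ ensures that $\eta_\alpha$ has bandwidth $f_\alpha+\epsilon$. By (A1) and (10), $\eta$ is bounded, so $\eta\in\mathcal B_\epsilon$. By (7),

$$L(w,w')\eta=g_0h.\tag{11}$$

We require that $K(w,w)^*\eta$ vanish at $0,1,\dots,R$, and that $g$ vanish to order $Q$ at the left endpoint of every exceptional cell. These are at most $q(R+1)+(q+1)Q(2\beta R+2H)$ homogeneous linear conditions. By (9), they have a solution with $\|g\|_\infty=1$.

*Step 3: the auxiliary function is small.* On an exceptional cell, (Z) gives $\|\eta\|\le\frac12\|\eta\|_\infty$. On every other cell of $[0,R]$, condition (G2), the choice of $\delta$, and (11) give

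$$\|\eta\|\le\tfrac12\|\eta\|_\infty+4He^{-R}.$$

Outside $[0,R]$, (10) gives $\|\eta\|=O(e^{-c_0R})$. Together, these imply $\|\eta\|_\infty=O(e^{-c_0R})$.

*Step 4: the contradiction.* By (10) and (Z), $\|g\|$ attains its maximum in a cell of $[0,R]$ that is not exceptional. By (F1), $g$ is $\pi$-Lipschitz. Hence $\|g\|\ge1/2$ on an interval $I$ of length $1/8$ in that cell. On $I$, conditions (A1) and (A2) give

$$\|g_1\|/R\le\|K(w,w')g_1\|\le\|\eta\|+4R|g_0| .$$

Thus $\frac12\le(1+4R^2)|g_0|+R\|\eta\|$, and so $|g_0|\ge1/(20R^2)$ on $I$. Since $\|L(w,w')\|=O(R^2)$ there, (11) yields

$$\|h\|=O(R^4e^{-c_0R})\le e^{-c_0R/2}\quad\text{on }I.$$

The cell is therefore exceptional, a contradiction. ∎

### C. All Admissible Solutions

**Lemma 6.** *There exist $c_1,\kappa>0$ such that the following holds with probability tending to one. Let $w'$ be any path admissible for $[0,R]$ with $|(\Phi(w')-X)[x]|\le2e^{-R}$ at all samples in $[0,R]$. Then, for every $(i,j)$,*

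$$\big|\{t\in[0,R]:|\Phi(w'(t))_{ij}-X_{ij}(t)|\le4e^{-c_1R}\}\big|\ge\kappa R .$$

*Proof.* Group the cells into blocks of $\ell$ consecutive cells. Choose $\ell$ so that a block contains no $\Omega_1$-sample of a given entry with probability less than $\beta/4$. With probability tending to one, each entry is missing in this way from at most $\beta R/(3\ell)$ blocks in $[0,R]$.

Condition on $w^\star$, on $\Omega_0$, and on the slots and entries of $\Omega_1$. Only the reading times of $\Omega_1$ remain random. Consider the admissible paths that match $X$ within $2e^{-R}$ at the samples of $\Omega_0$ in $[0,R]$. From each class that contains such a path, choose one such path $w$ as its representative.

For each representative $w$, each union $D$ of blocks, and each entry $(i,j)$, define

$$E(w,D,i,j)=\{t\in D:|\Phi(w(t))_{ij}-X_{ij}(t)|\le3e^{-c_1R}\},$$

where the constant $c_1\in(0,1)$ is fixed below. There are at most $n_1n_2(2+2N_0)^R$ such sets, and they do not depend on the reading times of $\Omega_1$.

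The number of $\Omega_1$-samples of entry $(i,j)$ in a fixed set $E$ is a sum of independent indicators, with mean at most $\Lambda|E|/\tau_0$. If $|E|<\kappa R$, Chernoff's bound shows that this number reaches $\beta R/(2\ell)$ with probability at most

$$\left(\frac{2e\ell\Lambda\kappa}{\tau_0\beta}\right)^{\beta R/(2\ell)} .$$

Choose $\kappa$ so small that the union bound over all the sets tends to zero. Then, with probability tending to one, every set $E(w,D,i,j)$ that contains at least $\beta R/(2\ell)$ such samples has measure at least $\kappa R$.

Now let $w'$ be as in the statement, and let $w$ represent its class. Lemma 5 applies to $h=\Phi(w')-\Phi(w)$. By (A1) and (F2), $h$ is $O(R^3)$ within distance $2\ell$ of $[0,R]$ in the complex plane. Apply (F3), with $\Theta=8\ell$, to the intervals from Lemma 5. For a constant $c_1\in(0,1)$ depending only on $c_0$ and $\ell$, we obtain $\|h\|\le e^{-c_1R}$ on a union $D$ of at least $\beta R/\ell-1$ blocks.

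For large $R$, the set $D$ contains at least $\beta R/(2\ell)$ samples of entry $(i,j)$ from $\Omega_1$. The path $w'$ fits them, so they all lie in $E(w,D,i,j)$. This set thus has measure at least $\kappa R$. On it, $|\Phi(w')_{ij}-X_{ij}|\le4e^{-c_1R}$. ∎

### D. Extrapolation to the Present

It suffices to treat a window $[-T,0]$ with noise at most $e^{-T}$, in the rescaled unit. The general case follows by using only the last $T'$ slots, since $\sigma\le e^{-T'}\le e^{-T'/\Lambda}$.

Let $J$ be a constant, fixed below. For $0\le k<J$, define

$$T_0=\lfloor2^{-J-1}T\rfloor,\qquad R_k=2^kT_0,\qquad W_k=[-2R_k,-R_k].$$

The estimator chooses a path $\widehat w$ that is admissible for every $W_k$ and fits the observations in $[-T,0]$ within $e^{-T}$. It returns $\widehat X=\Phi(\widehat w)$, or zero if there is no such path. The constraints are Borel, so the events above and this choice can be taken universally measurable.

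With probability tending to one, $w^\star$ is feasible and Lemma 6 holds on all $J$ windows. This event does not depend on the noise. On it, let $F$ be an entry of $\widehat X-X$. It has bandwidth $3f_{\max}$, and (A1) for $W_0$ gives $|F(t)|\le2(3T_0+|t|)^3$. Moreover, $|F|\le4e^{-c_1R_k}$ on a subset of $W_k$ of measure at least $\kappa R_k$.

Take $z=x+\mathrm jT_0$ with $|x|\le T_0$. The Poisson kernel in (F2) is at least $T_0/(10\pi R_k^2)$ on $W_k$. Each window therefore contributes the same negative amount, and

$$\log|F(z)|\le\Big(6\pi f_{\max}-\frac{Jc_1\kappa}{10\pi}\Big)T_0+O(\log T_0).$$

On the disc $|z-\mathrm jT_0|\le4T_0$, (F2) gives $\log|F|\le30\pi f_{\max}T_0+O(\log T_0)$. Apply (F3) with $\Theta=1$ to the horizontal segment above. Since $c_1$, $\kappa$ and $\vartheta$ do not depend on $J$, we can fix $J$ so large that

$$|F(t)|\le e^{-2T_0}\qquad\text{for }|t|\le T_0\text{ and all large }T.$$

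This proves (4).

When $\sigma=0$, the estimates converge in probability to $X(t)$ for every $t$. Hence $X$ is a function of the past observations and the labels. The labels are conditionally independent of $X$ given the observations, so they can be omitted. ∎

## Appendix C: Proof of Theorem 2

We reveal all but $N$ Gaussian coefficients to the estimator. We then show that an accurate estimate of $X$ would recover these coefficients more accurately than Lemma 4 allows.

*Step 1: the hidden coefficients.* Choose $\epsilon\in(0,\epsilon_0)$ such that the numbers $B_\alpha=2(f_\alpha-\epsilon)$ have sum $m_1>m$. The space $\mathcal H_{-\epsilon}$ has the orthonormal basis

$$\phi_{\alpha,k}(t)=\sqrt{B_\alpha}\operatorname{sinc}(B_\alpha t-k)\,\mathbf e_\alpha,\qquad k\in\mathbb Z,$$

where $\mathbf e_\alpha$ is a coordinate vector. Call $k/B_\alpha$ the node of $\phi_{\alpha,k}$. Let $\phi_1,\dots,\phi_N$ be the basis functions with nodes in $[0,T]$, so that $N=m_1T+O(1)$. Put $\eta=\sum_\nu\xi_\nu\phi_\nu$, with $\xi\sim\mathcal{CN}(0,I_N)$.

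The Gaussian series over the full basis has spectral density $1$ on the reduced bands. The densities of $w^\star$ are at least some $s_0^2>0$ there. A copy of $w^\star$ can therefore be written as $w^b=w^c+s_0\eta$, with $w^c$ Gaussian and independent of $\xi$. For small $\tau>0$, realize the true path as

$$w^\star=\sqrt{1-\tau^2}\,w^a+\tau w^b=w^0+\tau s_0\eta,$$

where $w^a$ is another copy, independent of $(w^c,\xi)$.

Reveal $w^a$ and $w^c$, which determine $w^0$. If $\sqrt{1-\tau^2}\ge\varrho$, the prior can be generated from $w^a$ and independent randomness. Given the revealed paths, the $M\le mT$ measurements are polynomials of degree at most three in $\xi$. By Lemma 4, for large $T$ every estimator of $\xi$ satisfies

$$\mathbb E\|\xi-\widehat\xi\|^2\ge c_2T,\tag{12}$$

where $c_2>0$ does not depend on $\tau$.

*Step 2: estimating $\xi$ from $\widehat X$.* Let $L_a=L(w^a,w^a)$. Define $\Gamma:\mathbb C^N\to L^2([0,T];\mathbb C^{n_1\times n_2})$ by $\Gamma\xi=L_a\eta$. By (7),

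$$X=\Phi(w^0)+\tau s_0\Gamma\xi+Z,\qquad Z=\tau s_0\big(L(w^0,w^\star)-L_a\big)\eta .$$

All the Gaussian variables involved have uniformly bounded variances. Hence $\mathbb E\|Z(t)\|^2\le c_3\tau^4$, uniformly in $t$ and $T$. For $\mu>0$, set

$$\widehat\xi=(\tau s_0)^{-1}(\mu I+\Gamma^*\Gamma)^{-1}\Gamma^*\big(\widehat X-\Phi(w^0)\big),\qquad S_\mu=\mu(\mu I+\Gamma^*\Gamma)^{-1}.$$

We have $0\preceq S_\mu\preceq I$ and $\|(\mu I+\Gamma^*\Gamma)^{-1}\Gamma^*\|^2\le1/(4\mu)$. Also, $\Gamma$ is independent of $\xi$. Writing $\mathcal E$ for the left side of (5), we obtain

$$\mathbb E\|\xi-\widehat\xi\|^2\le2\,\mathbb E\operatorname{tr}S_\mu+\frac{T(\mathcal E+c_3\tau^4)}{\mu\tau^2s_0^2}.\tag{13}$$

*Step 3: the trace is small.* Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R;\mathbb C^d)$ onto $\mathcal H_{-\epsilon}$. The ridge regression identity and Bessel's inequality give

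$$(S_\mu)_{\nu\nu}=\min_\psi\big\{\|\mathbf e_\nu-\Gamma^*\psi\|^2+\mu\|\psi\|_{L^2}^2\big\}\le\inf_\psi\big\{\|\phi_\nu-\Pi L_a^*\psi\|_{L^2}^2+\mu\|\psi\|_{L^2}^2\big\},$$

where $\psi$ is supported in $[0,T]$. Let $\varepsilon_\nu(\mu)\le1$ be the last infimum, taken instead over $\psi$ supported within distance $1/\mu$ of the node of $\phi_\nu$. By stationarity, its law depends only on $\mu$ and the coordinate $\alpha$.

The vectors $\Pi L_a^*\psi$ with compactly supported $\psi$ are almost surely dense in $\mathcal H_{-\epsilon}$. Indeed, a function orthogonal to all of them is annihilated by $L_a$, so it vanishes by Lemma 2(a). Thus $\varepsilon_\nu(\mu)\to0$ almost surely, and in expectation, as $\mu\to0$. Only $O(1/\mu)$ nodes lie within $1/\mu$ of the endpoints of $[0,T]$. We can therefore fix $\mu$, independently of $\tau$, so that $2\,\mathbb E\operatorname{tr}S_\mu\le c_2T/3$ for large $T$.

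Now fix $\tau$ so small that $\sqrt{1-\tau^2}\ge\varrho$ and $c_3\tau^2/(\mu s_0^2)\le c_2/3$. Then (12) and (13) give $\mathcal E\ge c_2\mu\tau^2s_0^2/3$. This proves (5).

*Step 4: the infinite record.* Let $\mathcal E_l$ be the minimum mean squared error, integrated over slot $0$, given the observations from slots $-l,\dots,l$. Translates of the optimal estimator cover $[0,T]$ using $(m+o(1))T$ observations, with probability tending to one. Condition on $\Omega$ and apply (5) with a rate between $m$ and $m^\star$. This bounds $\mathcal E_l$ below by a positive constant independent of $l$. By martingale convergence, the same bound holds given all observations. ∎

## Appendix D: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

The $k$-th derivative of $w^\star_\alpha$ at $0$ has standard deviation $O((2\pi f_\alpha)^k)$. By the Borel–Cantelli lemma, its Taylor series almost surely has bandwidth $f_\alpha$. The suprema of $\|w^\star\|+\|\dot w^\star\|$ over unit intervals form an integrable stationary sequence, which gives the $o(R)$ bound.

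At $z=x+\mathrm jy$, the coordinates are independent circular Gaussians with variances

$$v_\alpha(y)^2=\int e^{-4\pi\nu y}S_\alpha(\nu)\,d\nu,$$

where $S_\alpha$ is the spectral density. If $s_{\min}(U(z))\le\delta$, some column of $U(z)$ lies within $\sqrt r\,\delta$ of the span of the others. That span has complex codimension at least $n_1-r+1\ge2$. Hence

$$\mathbb P\{s_{\min}(U(z))\le\delta\}=O(\delta^4),\tag{14}$$

uniformly for bounded $y$.

A fixed disc has a $\delta$-net of $O(\delta^{-2})$ points. By (14), the event that $U$ is $A$-Lipschitz on the disc and loses rank in it has probability $O(A^4\delta^2)$. Letting $\delta\to0$ and then $A\to\infty$ proves the rank assertion.

Finally, $U$ is $R$-Lipschitz on $[0,R]$ with probability tending to one. Apply (14) with $\delta=2/R$ on a grid of spacing $R^{-2}$. The union bound is $O(1/R)$, and outside these events $s_{\min}(U)\ge1/R$ on $[0,R]$. The same arguments apply to $V$. ∎

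### B. Proof of Lemma 2

*Step 1: growth rates.* Say that a meromorphic function $F$ has *growth at most $a\in\mathbb R$* if

$$\int_0^{2\pi}\Big(R^{-1}\log|F(Re^{\mathrm j\phi})|-2\pi a|\sin\phi|\Big)_+d\phi\to0\qquad\text{along }R=2,4,8,\dots$$

Such bounds add under products, and their maximum bounds a sum. By (F1), $\eta_\alpha$ has growth at most $f_\alpha+\epsilon$.

Let $F\not\equiv0$ be entire with growth at most $a$. The mean of $\log|F|$ on the circle of radius $R$ is then at most $4aR+o(R)$ along this sequence. By Jensen's formula, the mean is bounded below. It is at least $2R/\Lambda-O(\log R)$ if $F$ vanishes on $\Lambda\mathbb Z$. Therefore

$$a\ge0,\qquad\text{and}\qquad 2a\Lambda\ge1\ \text{ if }F\text{ vanishes on }\Lambda\mathbb Z.\tag{15}$$

Let $P\ne0$ be a polynomial that is homogeneous in each column of $U$, in each column of $V$, and in $C$. Let $a_P$ be the sum of these degrees, each multiplied by its Doppler limit. Then $P(w^\star(z))$ is a product of powers of the $v_\alpha(y)$, times $P$ evaluated at a standard Gaussian vector. The log-modulus of the last factor is integrable. Definition 1 gives $\log v_\alpha(y)=2\pi f_\alpha|y|+O(\log(2+|y|))$, so

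$$\mathbb E\,\big|\log|P(w^\star(z))|-2\pi a_P|y|\big|=O(\log(2+|y|)).$$

After division by $R$, this is summable over dyadic radii. Thus, almost surely, $P(w^\star)$ has growth at most $a_P$ and $1/P(w^\star)$ has growth at most $-a_P$. We use this for finitely many $P$.

*Step 2: the kernel of $L_\star$.* Suppose that

$$\eta_UCV^T+U\eta_CV^T+UC\eta_V^T\equiv0.$$

Wherever $C(z)$ is invertible, the columns of $\eta_U(z)$ lie in the column space of $U(z)$. Since $U(z)$ has full rank everywhere, this extends to all $z$, and $\eta_U=UA$ with $A$ entire. Likewise, $\eta_V=VB$ with $B$ entire. It follows that $\eta_C=-AC-CB^T$.

Cramer's rule for the top $r\times r$ block of $U$ shows that $A_{kl}$ has growth at most $f_u(l)-f_u(k)+\epsilon$. If $f_u(k)>f_u(l)$, this bound is negative, and $A_{kl}=0$ by (15). If the two limits are equal, the bound is $\epsilon$. The same reasoning applies to $B$.

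Let $A_+$ and $B_+$ contain the remaining entries. Both are strictly upper triangular. The formula for $\eta_C$ shows that $A_+C+CB_+^T$ has growth at most $f_c+\epsilon$. The linear map $(A_+,B_+)\mapsto A_+C+CB_+^T$ is injective at $C=I$. Hence one of its maximal minors is a nonzero homogeneous polynomial in $C$. By Cramer's rule again, $A_+$ and $B_+$ have growth at most $\epsilon$.

We have shown that $\eta=K_\star(A,B)$, where $(A,B)$ is entire, takes values in $\mathfrak G$, and has growth at most $\epsilon$. In case (a), it vanishes by (15). In case (b), $K_\star$ is injective at every time, so $(A,B)$ vanishes on $\Lambda\mathbb Z$. It then vanishes identically by (15). ∎

## Appendix E: Proof of Lemma 3

Multiplying $\eta$ by $\operatorname{sinc}(2\epsilon t)$ reduces the claim to $\eta\in\mathcal H_{2\epsilon}$. For $x\in\Omega_0$, let $a_x\in\mathcal H_{2\epsilon}$ represent the functional $\eta\mapsto(L_\star\eta)[x]$. Let $\mathcal K$ be the orthogonal complement of all the $a_x$.

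Let $E_{ij}$ be the event that some $\eta\in\mathcal K$ has $(L_\star\eta)_{ij}\not\equiv0$. This event is shift-invariant, so its probability is $0$ or $1$. Permuting rows and columns shows that the probability is the same for all $(i,j)$. Suppose, for a contradiction, that it is $1$.

Order the samples by slot, and within a slot by entry. Let $\mathcal K_x\supseteq\mathcal K$ be the orthogonal complement of the $a_y$ with $y$ preceding $x=(t,i,j)$. Almost surely, $\mathcal K_x$ contains a function $\eta$ for which the entire function $(L_\star\eta)_{ij}$ is not identically zero. The times at which $(L_\star\eta)_{ij}$ vanishes for all $\eta\in\mathcal K_x$ therefore form a countable set. This set does not depend on the reading time $t$, which has a density. Hence $a_x$ almost surely has a nonzero projection onto $\mathcal K_x$.

Let $u_x$ be this projection, normalized. It lies in the closed span of $a_x$ and its predecessors, and is orthogonal to those predecessors. Thus $(u_x)_{x\in\Omega_0}$ is an orthonormal family. By Bessel's inequality,

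$$\sum_{x\in\Omega_0}\|u_x(t)\|^2\le\sum_\alpha2(f_\alpha+2\epsilon)=m^\star+4d\epsilon\qquad\text{for all real }t.$$

The construction commutes with shifts by whole slots. By stationarity,

$$m_0=\mathbb E\sum_{x\text{ in slot }0}\ \sum_{s\in\mathbb Z}\int_s^{s+1}\|u_x(t)\|^2dt=\mathbb E\int_0^1\sum_{x\in\Omega_0}\|u_x(t)\|^2dt\le m^\star+4d\epsilon .$$

This contradicts the hypothesis. ∎

## Appendix F: Proof of Lemma 4

We integrate by parts along the fibers of $F$ and bound the resulting Fisher information by the degree of $F$.

Let $k\le M$ be the maximal rank of the Jacobian of $F$. The case $k=0$ is trivial. Otherwise, choose $k$ components $G$ of $F$ whose Jacobian $A$ has rank $k$ somewhere, and put $D=\det(AA^*)$. On $\{D>0\}$, define

$$A^+=A^*(AA^*)^{-1},\qquad P=I-A^+A.$$

Then $P$ is the orthogonal projection onto the kernel of the Jacobian of $F$. With Wirtinger derivatives $\partial_i$, each operator $\sum_iP_{il}\partial_i$ annihilates every smooth function of $F$.

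*Step 1: integration by parts.* Since $A$ is holomorphic, $\partial_iP=-A^+(\partial_iA)P$. Using $PA^+=0$ and $\partial_iA_{aj}=\partial_jA_{ai}$, we get

$$P\,\partial_iP=0,\qquad\sum_i\partial_iP_{il}=-\sum_j(\partial_j\log D)P_{jl}.\tag{16}$$

Define

$$s=P(\xi+\bar\partial\log D),\qquad\operatorname{div}_P\varphi=\sum_{i,l}P_{il}\,\partial_i\varphi_l .$$

The Gaussian identity $\mathbb E[\partial_if]=\mathbb E[\bar\xi_if]$ and (16) give

$$\mathbb E\operatorname{div}_P\varphi=\mathbb E\,s^*\varphi\tag{17}$$

for every smooth $\varphi$ with compact support in $\{D>0\}$.

By the Cauchy–Binet formula, $D$ is a sum of squared moduli of polynomials of degree at most $2k$. Hence $\log D$ is plurisubharmonic. Write $\Delta=\sum_i\partial_i\bar\partial_i$. The first identity in (16) gives

$$0\le\operatorname{div}_Ps=N-k+\sum_{i,j}P_{ij}\,\partial_i\bar\partial_j\log D\le N-k+\Delta\log D.\tag{18}$$

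*Step 2: the degree bound.* For $\delta>0$, the function $u=\log(D+\delta)$ is smooth and plurisubharmonic, with polynomially bounded derivatives. By circular symmetry, $\Psi(t)=\mathbb E\,u(e^t\xi)$ is convex. It is at most $4kt+O(1)$ as $t\to\infty$, so $\Psi'(0)\le4k$. Gaussian integration by parts gives $\Psi'(0)=2\,\mathbb E\Delta u$. Letting $\delta\to0$, Fatou's lemma yields $\mathbb E\Delta\log D\le2k$. By (18),

$$\mathbb E\operatorname{div}_Ps\le N+k.$$

*Step 3: the Fisher information.* By the algebraic Sard theorem, the critical values of $G$ lie in a proper algebraic subset $\Sigma\subset\mathbb C^k$. Its preimage is a proper algebraic subset of $\mathbb C^N$, and so has measure zero.

Let $\zeta=\zeta_0(G)$, where $0\le\zeta_0\le1$ is smooth with compact support in $\mathbb C^k\setminus\Sigma$. Let $0\le\chi\le1$ be a smooth compactly supported function that equals $1$ for $\|\xi\|\le R$ and has gradient $O(1/R)$. Then $\zeta\chi$ has compact support in $\{D>0\}$, and $\zeta$ behaves as a constant under $\operatorname{div}_P$. Taking $\varphi=\zeta\chi^2s$ in (17) gives

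$$\mathbb E\,\zeta\chi^2\|s\|^2\le N+k+O(1/R)\big(\mathbb E\,\zeta\chi^2\|s\|^2\big)^{1/2}.$$

Let $R\to\infty$, and then let $\zeta_0$ increase to $1$ off $\Sigma$. We obtain $\mathbb E\|s\|^2\le N+k$.

*Step 4: the error bound.* Let $g$ be smooth and compactly supported. Take $\varphi=\zeta\chi\,(\xi-g(F))$ in (17) and remove the cutoffs in the same way. This gives

$$N-k=\mathbb E\,s^*\big(\xi-g(F)\big).$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\|\xi-g(F)\|^2\ge\frac{(N-k)^2}{N+k}\ge\frac{(N-M)^2}{N+M}.$$

Such functions $g$ are dense in $L^2$ of the law of $F(\xi)$, so the bound extends to all Borel $g$. ∎
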